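\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\QT}{\mathcal{QT}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ii}{{\bf i}}

\begin{document}
\title{Convergence rates and a scaling limit for square root iterations on
finitely corrected Toeplitz $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quasi-Toeplitz matrix is a semi-infinite Toeplitz matrix plus a correction.
Chen, Kim and Meng compute the square root of a quasi-Toeplitz $M$-matrix by
finding its Toeplitz part first and then iterating on the correction. We ask
whether knowing the Toeplitz part makes the iteration converge faster. Let
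$A=I-N$, where $N$ is irreducible, substochastic, and Toeplitz except for
finitely many entries. We give a sharp bound on the rate in terms of the spectral
radii of $N$ and of its finite sections. If $A$ is singular and its symbol is a
Laurent polynomial with coprime exponents, an initial correction of finite rank
can give linear convergence exactly when the symbol has nonzero drift. For such
matrices with zero drift, the rescaled error converges to an operator determined
by the conformal map of a step. The error after $k$ steps from the Toeplitz part
is then asymptotic to $\gamma/k$, where $\gamma=1/2$ if $N$ is stochastic and
$\gamma\approx0.0823$ otherwise.
\end{abstract}

\section{Introduction}
Quasi-Toeplitz $M$-matrices occur in the matrix equations of random walks in the
quarter plane \cite{BMM}, and their square roots were studied in \cite{Meng,CKM}.
The usual setting is the Banach algebra $\QT_\infty$ of \cite{BMMR}, with the norm
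$\|M\|_\infty=\sup_i\sum_j|m_{i,j}|$. Its elements are the matrices $T(p)+E$,
where $T(p)=(p_{j-i})_{i,j\ge1}$, the symbol $p(z)=\sum_jp_jz^j$ lies in the
Wiener algebra $\W$, and $\lim_i\sum_j|e_{i,j}|=0$. Throughout, we assume that
\begin{equation}\tag{H}
\begin{gathered}
A=I-N,\quad N=T(p)+E_N\ge0\ \text{is irreducible},\quad\|N\|_\infty\le1,\\
p\in\W,\quad\text{and $E_N$ has finitely many nonzero entries.}
\end{gathered}
\end{equation}
This allows $A$ to be singular. The coefficients of $t,t^2,\ldots$ in
$\phi(t)=1-\sqrt{1-t}$ are positive and sum to $1$. Hence
$B=\phi(N)=T(b)+E_B$ belongs to $\QT_\infty$, its symbol is $b=\phi(p)$, and
$(I-B)^2=A$.

For $\|N\|_\infty<1$, Chen, Kim and Meng \cite{CKM} obtain $b$ by interpolation.
They then approximate $E_B$ by the fixed-point iteration
\begin{equation}\label{fpi}
Y_{k+1}=(2I-Y_k)^{-1}N,\qquad Y_k=T(b)+X_k,
\end{equation}
with $X_0=0$, or by the structure-preserving doubling algorithm (SDA) of Bini and
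Meini \cite{BM}. They bound the rate of \eqref{fpi} by $\|B\|_\infty$. For SDA,
assuming no breakdown, their bound is
\[
r_0=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}},\qquad\rho=\rho(N).
\]
Both bounds hold equally for the start $Y_0=0$, which ignores $T(b)$, and both
equal $1$ when $A$ is singular. This leaves a basic question: does knowing the
Toeplitz part speed up the convergence, and by how much?

Faster convergence from the Toeplitz part was observed numerically in \cite{BMM}
for related equations. The accelerations analyzed in \cite{BMM,BM} come from a
different source, a stochastic start. For finite singular $M$-matrices, Bini,
Iannazzo, Meini and Meng restore fast convergence by a shift \cite{BIMM1}, or by
a start that reproduces the Perron vector \cite{BIMM2}. In particular,
\cite[Theorem 3]{BIMM2} bounds the rate of the recurrence \eqref{fpi} by the
second largest modulus of an eigenvalue of $B$. These results use a gap in the
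spectrum at $1$. A singular matrix satisfying (H) has no such gap on
$\ell^\infty$, because the spectrum of $N$ contains the curve $p(z)$, $|z|=1$.

Our answer has two parts. Let $\lambda$ be the limit of the spectral radii of the
leading finite sections of $N$, and let $z_*$ minimize $p$ on $(0,\infty)$. We
first show that the Toeplitz part replaces exactly one of the two occurrences of
$\rho$ in $r_0$ by $\lambda$. That is, the rate is at most
\begin{equation}\label{rate}
r=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\lambda}}\quad\text{if }z_*\le1,\qquad
r=\frac{1-\sqrt{1-\lambda}}{1+\sqrt{1-\rho}}\quad\text{if }z_*\ge1.
\end{equation}
For every $N$ this is the exact worst-case rate over nonnegative substochastic
starts with $X_0$ finitely supported. It is attained at $X_0=0$ if $E_N\le0$ or
if $N$ has constant row sums. Since $\lambda<\rho$ is possible, the iteration can
converge linearly for singular $A$, with no shift.

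The second part concerns singular $A$ for which $p$ is a Laurent polynomial with
coprime exponents and the drift $p'(1)$ is zero. Here $r=1$. We show that $Y_k$
is the exit distribution of a planar random walk from a region shaped like a
step, and we identify the scaling limit of $k(X_k-E_B)$ in operator norm. It
follows that, for $X_0=0$,
\begin{equation}\label{gamma}
\lim_{k\to\infty}k\|X_k-E_B\|_\infty=
\begin{cases}
\dfrac12&\text{if $N$ is stochastic},\\[2mm]
\displaystyle\max_{u>0}\Big(\frac2{u+\sinh u}-\frac1{\sinh u}\Big)\approx0.0823
&\text{otherwise}.
\end{cases}
\end{equation}
The limit depends on $p$ and $E_N$ in no other way. The limit operator has
infinite rank, so no initial correction of finite rank improves the order $1/k$.
Thus the finite-dimensional remedy of \cite{BIMM2}, which a rank-one correction
provides, fails for these matrices.

After the preliminaries below, Section \ref{sec:err} derives error formulas for
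the two algorithms. Section \ref{sec:rate} proves \eqref{rate}, and Section
\ref{sec:zero} proves the scaling limit and \eqref{gamma}. Section \ref{sec:ex}
gives examples.

\subsection{Preliminary concepts}
Inequalities and absolute values of vectors and matrices are entrywise. We write
$\one=(1,1,\ldots)^T$, $e_i$ for the unit vectors, $[z^j]f$ for a coefficient of
$f$, and $c$ for positive constants that may change from line to line. Fix $n_0$
such that $E_N$ vanishes outside its leading $n_0\times n_0$ block, and put
$\chi=e_1+\cdots+e_{n_0}$. The $M$-matrix $A$ is singular when $\rho=1$.

Irreducibility forces $p_j>0$ for some $j>0$ and for some $j<0$. So
$s\mapsto p(e^s)\in(0,\infty]$ is lower semicontinuous, strictly convex where
finite, and tends to $\infty$ as $|s|\to\infty$. Therefore $z_*$ exists and is
unique, and we set $\mu=p(z_*)$. If $p$ is a Laurent polynomial, then $1-z_*$ has
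the sign of $p'(1)$.

\begin{definition}
A matrix $Y$ is admissible if $Y\ge0$ and $\|Y\|_\infty\le1$. For $z>0$, let
$h_z=(z^i)_{i\ge1}$, and let $\ell^\infty_z$ be the space of sequences with
finite norm $\sup_i|x_i|z^{-i}$. Its operator norm is denoted by
$\|\cdot\|_{(z)}$.
\end{definition}

We use the following classical facts. For (i) and (ii) see \cite{Durrett}. Item
(iii) is Gnedenko's local limit theorem \cite[\S50]{GK} combined with Scheff\'e's
lemma, and (iv) follows from the analytic Fredholm theorem \cite{Kato}.

\begin{lemma}\label{facts}
\begin{itemize}
\item[\rm(i)] A nonconstant random walk on $\mathbb Z$ with bounded steps of mean
zero is recurrent. It enters any half-line almost surely, but the expected time
is infinite if it starts outside. If the mean is positive, then with positive
probability the walk never goes below its start.
\item[\rm(ii)] In a positive recurrent irreducible Markov chain all mean hitting
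times are finite. In any other irreducible chain the $n$-step transition
probabilities tend to $0$.
\item[\rm(iii)] Let $q\in\W$ have nonnegative coefficients. If
$q(e^{\ii\theta})=1-\kappa|\theta|+o(\theta)$ with $\kappa>0$, and
$|q(e^{\ii\theta})|<1$ for $0<|\theta|\le\pi$, then
\[
\lim_{m\to\infty}\sum_{j\in\mathbb Z}
\Big|[z^j]q^m-\frac{\kappa m}{\pi(j^2+\kappa^2m^2)}\Big|=0.
\]
\item[\rm(iv)] If $M,M'$ are bounded operators on a Banach space and $M'$ has
finite rank, then the spectrum of $M+M'$ in $|t|>\|M\|$ consists of isolated
eigenvalues of finite algebraic multiplicity.
\end{itemize}
\end{lemma}

\section{Error formulas}\label{sec:err}
\subsection{Fixed-point iteration}
For a sequence satisfying $Y_{k+1}=(2I-Y_k)^{-1}N$, put
\[
W_k=(2I-Y_k)^{-1},\qquad\Omega_k=W_{k-1}\cdots W_0,\qquad\Pi_k=Y_1\cdots Y_k,
\]
with $\Omega_0=\Pi_0=I$. Primes refer to a second such sequence, and
$H=Y_0'-Y_0$. The resolvent identity gives
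$Y'_{k+1}-Y_{k+1}=W_k'(Y_k'-Y_k)Y_{k+1}$. By induction and symmetry,
\begin{equation}\label{diff}
Y_k'-Y_k=\Omega_k'H\Pi_k=\Omega_kH\Pi_k'
\end{equation}
as long as both sequences are defined. Since $B$ is a fixed point,
\begin{equation}\label{err}
Y_k-B=\Omega_k(Y_0-B)B^k.
\end{equation}

For $Y_0=0$ the matrices $Y_k,\Omega_k,\Pi_k$ equal
$\phi_k(N),\omega_k(N),\varpi_k(N)$, where
\[
\phi_0=0,\quad\phi_{k+1}(t)=\frac t{2-\phi_k(t)},\quad
\omega_k=\prod_{j<k}\frac1{2-\phi_j},\quad\varpi_k=\phi_1\cdots\phi_k.
\]
These power series have nonnegative coefficients, and $\phi_k\to\phi$ on $[0,1]$.
Also $\phi_k(1)=k/(k+1)$ and $\omega_k(1)=\varpi_k(1)=1/(k+1)$.

\begin{lemma}\label{basic}
Let $Y_0$ be admissible and let $g$ be a positive vector.
\begin{itemize}
\item[\rm(i)] All $Y_k$ and $W_k$ are defined and admissible. Moreover,
$\Omega_k\ge\omega_k(N)$ and $\Pi_k\ge\varpi_k(N)$.
\item[\rm(ii)] If $0\le t\le1$, $Ng\le tg$ and $Y_0g\le\phi(t)g$, then
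$Y_kg\le\phi(t)g$ and $W_kg\le g/(2-\phi(t))$ for all $k$.
\item[\rm(iii)] If $Ng\le g$ and $Y_0g\le g$, then $|Y_k-B|g\le2g/(k+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Items (i) and (ii) follow by induction from
$W_k=\sum_{n\ge0}2^{-n-1}Y_k^n$, which is increasing in $Y_k$, and from
$\phi(t)(2-\phi(t))=t$. For (iii), equation \eqref{diff} gives
$Y_k-\phi_k(N)=\Omega_kY_0\varpi_k(N)$. This matrix is nonnegative and maps $g$
to a vector at most $g/(k+1)$. The same holds with $B$ in place of $Y_0$ and
$Y_k$, and we subtract.
\end{proof}

If $p(1)=1$, the row sums of $B-\phi_k(N)$ tend to $1-\phi_k(1)$. The error from
the start $Y_0=0$ is then exactly $1/(k+1)$.

\subsection{Structure-preserving doubling algorithm}
The pencil in \cite[Section 3.2]{CKM} gives the initial values $E_0=W_0N$,
$P_0=W_0N-Y_0$, $F_0=Q_0=W_0$ for the recurrences
\begin{align*}
E_{k+1}&=E_k(I-Q_kP_k)^{-1}E_k,&P_{k+1}&=P_k+F_k(I-P_kQ_k)^{-1}P_kE_k,\\
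F_{k+1}&=F_k(I-P_kQ_k)^{-1}F_k,&Q_{k+1}&=Q_k+E_k(I-Q_kP_k)^{-1}Q_kF_k.
\end{align*}
It is a classical principle that doubling computes the iterates of index $2^k$ of
a fixed-point iteration \cite{Anderson}. We verify it here because we also need
the inverses to exist.

\begin{lemma}\label{sda}
If $Y_0$ is admissible, then SDA does not break down and $Y_0+P_k=Y_{2^k}$.
\end{lemma}

\begin{proof}
Let $\Gamma_n=\sum_{j<n}\Pi_j\Omega_{j+1}$. For two admissible starts we claim that
\begin{equation}\label{three}
\Omega_n'(I-H\Gamma_n)=\Omega_n,\quad(I-\Gamma_nH)\Pi_n'=\Pi_n,\quad
\Gamma_n'(I-H\Gamma_n)=\Gamma_n.
\end{equation}
This is trivial for $n=0$. Assume it for $n$. By \eqref{diff}, the first two left
sides for $n+1$ are $W_n'(2I-Y_n')\Omega_{n+1}=\Omega_{n+1}$ and
$\Pi_nW_n(2I-Y_n')W_n'N=\Pi_{n+1}$. The third is
$\Gamma_n+(\Pi_n'-\Gamma_n'H\Pi_n)\Omega_{n+1}$. This equals $\Gamma_{n+1}$ by
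the second identity with the two sequences exchanged.

We now show that $(E_k,F_k,P_k,Q_k)=(\Pi_n,\Omega_n,Y_n-Y_0,\Gamma_n)$ for
$n=2^k$. This holds for $k=0$. For the inductive step take $Y_0'=Y_n$, so that
$H=P_k$. By \eqref{three}, $I-P_kQ_k$ is invertible, and hence so is $I-Q_kP_k$.
We have
\begin{gather*}
\Pi_{2n}=\Pi_n\Pi_n',\qquad\Omega_{2n}=\Omega_n'\Omega_n,\\
Y_{2n}-Y_n=\Omega_n'H\Pi_n,\qquad\Gamma_{2n}=\Gamma_n+\Pi_n\Gamma_n'\Omega_n.
\end{gather*}
Substituting \eqref{three} turns these into the four recurrences of SDA.
\end{proof}

Every result below on \eqref{fpi} with an admissible start therefore applies to
SDA along the indices $2^k$, provided it is a limit or a bound for all large $k$.

\section{The rate of convergence}\label{sec:rate}
\subsection{Spectral radii in weighted spaces}
The number $1/\lambda$ is the convergence parameter of Vere-Jones \cite{VJ}. The
use of exponential weights to relate a Toeplitz matrix to its finite sections
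goes back to Schmidt and Spitzer \cite{SS}. The next lemma adapts these ideas to
(H). Put
\begin{gather*}
\xi=\min\{1,z_*\},\qquad\zeta=\max\{1,z_*\},\\
\rho_-=\max\{p(\xi),\lambda\},\qquad\rho_+=\max\{p(\zeta),\lambda\}.
\end{gather*}

\begin{lemma}\label{spec}
\begin{itemize}
\item[\rm(i)] $\mu\le\lambda\le1$.
\item[\rm(ii)] For $z\in\{1,z_*\}$, the matrix $N$ is power bounded on
$\ell^\infty_z$, with spectral radius $\max\{p(z),\lambda\}$.
\item[\rm(iii)] For each $i$, $0<s<\rho_-$ and $0<t<\rho_+$, there is $c>0$ such
that $\|N^ne_i\|_\infty\ge cs^n$ and $(N^n\one)_i\ge ct^n$ for all $n$.
\item[\rm(iv)] Suppose $\mu<1$. Then $\lambda=1$ if and only if $N$ is stochastic
and $z_*>1$. In that case the fixed vectors of $N$ in $\ell^\infty_{z_*}$ are
constant.
\end{itemize}
\end{lemma}

\begin{proof}
A diagonal entry of a finite nonnegative matrix is at most its spectral radius.
Passing to the limit over finite sections gives $(N^n)_{i,i}\le\lambda^n$.
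Irreducibility then gives $(N^n)_{i,j}\le c_{i,j}\lambda^n$. For large $d$, write
$q_d(z)=\sum_{|j|\le d}p_jz^j$.

(i) Let $\mu_d=q_d(z_d)$ be the minimum of $q_d$ on $(0,\infty)$. The walk with
step probabilities $p_jz_d^j/\mu_d$, $|j|\le d$, has mean zero. Its recurrence
implies $\limsup_n([z^0]q_d^n)^{1/n}=\mu_d$. Every closed path has a cyclic
rotation that starts at its lowest point, so
$(N^n)_{l,l}\ge\frac1n[z^0]q_d^n$ for $l>n_0$. Thus $\mu_d\le\lambda$. The $z_d$
stay in a compact subset of $(0,\infty)$. Any limit point $z$ satisfies
$q_d(z)\le\lambda$ for all $d$, so $\mu\le p(z)\le\lambda$. Clearly
$\lambda\le\|N\|_\infty\le1$.

(ii) From $Nh_z\le p(z)h_z+c\chi$ we get
\begin{equation}\label{LY}
N^nh_z\le p(z)^nh_z+c\sum_{m<n}p(z)^{n-1-m}N^m\chi.
\end{equation}
Let $t>\max\{p(z),\lambda\}$. Then $(N^nh_z)_i\le c't^nz^i$ for all $n$ and all
$i\le n_0$, with some $c'\ge1$. Induction on $n$ extends this to $i>n_0$, where
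$(Nh_z)_i\le p(z)z^i$. This bounds the spectral radius from above. It is at least
$\lambda\ge p(z_*)$, by comparison with finite sections. For $z=1$ it is at least
$p(1)$, since the row sums of $N^n$ tend to $p(1)^n$.

Power boundedness is clear for $z=1$. For $z_*>1$ it follows from \eqref{LY},
$\mu<1$ and $N^m\chi\le\one$. For $z_*<1$ it follows from $Ng\le g$, where
$g=\min\{\one,\xi^{-n_0}h_\xi\}$.

(iii) Both sequences are nonincreasing in $n$. By irreducibility, changing $i$
therefore changes each of them by at most a constant factor. Let $x\ge0$ be a
Perron vector of a finite section with Perron root $\lambda'$, extended by zeros.
Then $N^nx\ge(\lambda')^nx$, which gives both claims for $s,t<\lambda$.

It remains to treat $t<p(1)$ when $z_*<1$, and $s<p(1)$ when $z_*>1$. In both
cases $q_d(z_*)<q_d(1)$ for large $d$. By convexity in $\log z$, $q_d'(1)$ has
the sign of $1-z_*$. Fix $l>n_0$. If $z_*<1$, count the paths from $l$ that never
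go below $l$. Lemma \ref{facts}(i) gives $(N^n\one)_l\ge c\,q_d(1)^n$. If
$z_*>1$, the same argument for reversed paths gives
$\sum_{j=l}^{l+nd}(N^n)_{j,l}\ge c\,q_d(1)^n$. Finally, $q_d(1)\to p(1)$.

(iv) Let $x\in\ell^\infty_{z_*}$ be real, have a positive entry, and satisfy
$x\le Nx$. Put $a=\max\{0,x_1,\ldots,x_{n_0}\}$ and $v=\max\{x-a\one,0\}$. The
first $n_0$ entries of $v$ vanish, so $v\le T(p)v$. Since
$\|T(p)\|_{(z_*)}\le\mu<1$, we get $v=0$. Thus $x$ attains a positive maximum.
Irreducibility now forces $x=a\one$ and $N\one=\one$. Hence
$\one\in\ell^\infty_{z_*}$ and $p(1)=1>\mu$, so $z_*>1$.

If $\lambda=1$, then (ii) and Lemma \ref{facts}(iv) give an eigenvector whose
eigenvalue has modulus $1$. The preceding argument applies to its absolute value.
It also applies to any nonzero real fixed vector or its negative. Conversely, if
$N\one=\one$ and $z_*>1$, then $\lambda=1$ by (ii).
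\end{proof}

In particular, $\rho=\max\{p(1),\lambda\}$. The pair $(\rho_-,\rho_+)$ is
$(\lambda,\rho)$ if $z_*\le1$ and $(\rho,\lambda)$ if $z_*\ge1$. Hence
\eqref{rate} reads
\[
r=\frac{\phi(\rho_+)}{2-\phi(\rho_-)}.
\]
By (iv), $A$ is singular exactly when $p(1)=1$. If $E_N\le0$, then
$Nh_{z_*}\le\mu h_{z_*}$, so $\lambda=\mu$ and $\rho=p(1)$.

\subsection{The exact rate}
Let $w=b(1)\one-T(b)\one$, so that $w_i=\sum_{j\le0}b_{j-i}$. The initial
correction $we_1^T$ is the alternative suggested in \cite{CKM}. Note that $w\ne0$
and $b_0>0$, since $p$ has exponents of both signs.

\begin{theorem}\label{main}
Assume {\rm(H)}. Let $X_0=C$ or $X_0=we_1^T+C$, where $C$ has finitely many
nonzero entries and $T(b)+X_0$ is admissible. Then
\begin{equation}\label{upper}
\limsup_{k\to\infty}\|X_k-E_B\|_\infty^{1/k}\le r.
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[\rm(i)] Equality holds for $X_0=-\sigma e_1e_1^T$ for every
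$\sigma\in[0,b_0]$, with at most one exception.
\item[\rm(ii)] If $X_0=0$, and $E_N\le0$ or $N$ has constant row sums, then
$\|X_k-E_B\|_\infty^{1/k}\to r$.
\item[\rm(iii)] If $X_0=0$ and $E_N=0$, then $\|X_k-E_B\|_\infty\le r^k$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that the initial error maps $\ell^\infty_\zeta$ into the smaller
space $\ell^\infty_\xi$:
\begin{equation}\label{loc}
|Y_0-B|h_\zeta\le ch_\xi.
\end{equation}
Put $d_n=|T(p^n)-N^n|h_\zeta$ and $v=p(\xi)h_\xi-T(p)h_\xi$, so that
$v_i=\sum_{l\le0}p_{l-i}\xi^l$. The matrix $T(p^{n+1})-T(p)T(p^n)$ has the
nonnegative entries $\sum_{l\le0}p_{l-i}[z^{j-l}]p^n$. Since $\zeta^l\le\xi^l$
for $l\le0$, it maps $h_\zeta$ to a vector at most $p(\zeta)^nv$. Therefore
\begin{equation}\label{dn}
d_0=0,\qquad d_{n+1}\le Nd_n+p(\zeta)^n(v+|E_N|h_\zeta),
\end{equation}
and so $d_n\le c\sum_{m<n}p(\zeta)^{n-1-m}\|N^m\|_{(\xi)}h_\xi$. If $z_*>1$, the
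sum is bounded in $n$ because $p(\zeta)<1$. If $z_*<1$, it is bounded because
$\rho_-=\lambda<1$ by Lemma \ref{spec}(iv). If $z_*=1$, then $d_n\le2\one$
trivially. Averaging with the coefficients of $\phi$ gives
$|E_B|h_\zeta\le ch_\xi$. We also have
\begin{equation}\label{w}
T(b)h_\xi+w\le b(\xi)h_\xi\le h_\xi,
\end{equation}
and \eqref{loc} follows.

Enlarge $n_0$ to cover the support of $C$, and let
$g=\min\{\one,\xi^{-n_0}h_\xi\}$. Then $Ng\le g$ and $Y_0g\le g$. For $Y_0$, use
admissibility in the rows $i\le n_0$ and \eqref{w} in the others. By Lemma
\ref{basic}, $W_k\to(2I-B)^{-1}$ in $\|\cdot\|_{(\xi)}$. By Lemma \ref{spec}(ii)
and spectral mapping, this limit has spectral radius at most
$1/(2-\phi(\rho_-))$. In a suitable equivalent norm, its norm is as close to its
spectral radius as we wish. Hence
\[
\limsup_k\|\Omega_k\|_{(\xi)}^{1/k}\le\frac1{2-\phi(\rho_-)}.
\]
Likewise $\limsup_k\|B^k\|_{(\zeta)}^{1/k}\le\phi(\rho_+)$. Since
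$h_\xi\le\one\le h_\zeta$, equations \eqref{err} and \eqref{loc} give
$\|Y_k-B\|_\infty\le c\|\Omega_k\|_{(\xi)}\|B^k\|_{(\zeta)}$. This proves
\eqref{upper}.

If $E_N=0$, induction in \eqref{dn} gives $d_n\le h_\xi$. So \eqref{loc} holds
with $c=1$ when $X_0=0$. Also $Bh_\zeta\le\phi(p(\zeta))h_\zeta$, and Lemma
\ref{basic}(ii) applies with $g=h_\xi$ and $t=p(\xi)$. This proves (iii).

For the lower bounds, take admissible starts $Y_0\le Y_0'$ with $H_{i,j}>0$ for
some $i,j$. By \eqref{diff} and Lemma \ref{basic}(i),
\[
\|Y_k'-Y_k\|_\infty\ge H_{i,j}\,\|\omega_k(N)e_i\|_\infty\,(\varpi_k(N)\one)_j.
\]
Let $0<s<s'<\rho_-$ and $0<t<\rho_+$. Lemma \ref{spec}(iii) gives
$(\varpi_k(N)\one)_j\ge c\varpi_k(t)$ and
\begin{equation}\label{col}
\|\omega_k(N)e_i\|_\infty\ge c\sup_n\,(s')^n[z^n]\omega_k\ge c(1-s/s')\omega_k(s).
\end{equation}
Now $\omega_k(s)^{1/k}\to1/(2-\phi(s))$ and $\varpi_k(t)^{1/k}\to\phi(t)$. Thus
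$\liminf_k\|Y_k'-Y_k\|_\infty^{1/k}\ge r$. Two distinct comparable starts
therefore cannot both converge at a rate below $r$, which proves (i).

If $E_N\le0$, then $N^n\le T(p^n)$ for all $n$, and equality fails for $n=2$. So
$B\le T(b)$ are distinct comparable starts, and the first is a fixed point. This
gives (ii) in that case. If the row sums of $N$ are constant, they equal
$p(1)=\rho$. Then \eqref{err} gives $(B-Y_k)\one=\phi(\rho)^k\Omega_kw$, and (ii)
follows from \eqref{col} and $\rho\ge\rho_+$.
\end{proof}

The two sides of \eqref{err} act on different spaces, so the order of the factors
in \eqref{fpi} matters. Suppose $z_*<1$ and use the reversed iteration
\begin{equation}\label{rev}
Y_{k+1}=N(2I-Y_k)^{-1},\qquad Y_0=T(b).
\end{equation}
Its error is $B^k(Y_0-B)W_0\cdots W_{k-1}$, and Lemma \ref{basic} holds with the
products reversed. Estimate $B^k$ on $\ell^\infty_\xi$ and the product of the
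$W_j$ on $\ell^\infty$. This gives \eqref{upper} and (iii) with $r$ replaced by
$\phi(\lambda)/(2-\phi(\rho))=(\lambda/\rho)r$.

\begin{corollary}\label{drift}
Assume {\rm(H)}, and let $A$ be singular with $z_*\ne1$. If $z_*<1$ or $N$ is not
stochastic, then $r<1$, so \eqref{fpi} converges linearly from $X_0=0$. Otherwise
it converges sublinearly from $X_0=0$, but linearly from $X_0=we_1^T$.
\end{corollary}

\begin{proof}
The claims for $X_0=0$ follow from Lemma \ref{spec}(iv) and Theorem \ref{main}.
For the last claim we use the deflation argument of \cite{BM,BIMM2} on
$\ell^\infty_\zeta$. On this space $1$ is an isolated eigenvalue of $N$, by Lemma
\ref{facts}(iv). It is algebraically simple, by Lemma \ref{spec}(ii) and (iv).
Since $|\phi(t)|<1$ for $|t|\le1$, $t\ne1$, the powers of $B$ decay geometrically
on the invariant complement of $\one$. Now $(Y_0-B)\one=0$, and we conclude from
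\eqref{err}, \eqref{loc} and $\|\Omega_k\|_\infty\le1$.
\end{proof}

\section{Singular matrices with zero drift}\label{sec:zero}
In this section we assume, in addition to (H), that
\begin{equation}\tag{Z}
p\text{ is a Laurent polynomial},\quad p(1)=1,\quad p'(1)=0,\quad
\gcd\{j:p_j>0\}=1.
\end{equation}
We take $n_0$ at least as large as the bandwidth of $p$, and set
$\kappa=(\frac12\sum_jj^2p_j)^{1/2}$. We call $N$ \emph{reflecting} if it is
stochastic and \emph{absorbing} otherwise. Unless stated otherwise, $Y_0=T(b)$.

\subsection{A random walk on a step}
We use the first passage interpretation of quadratic matrix equations \cite{LR}.
For $K=k$ or $K=\infty$, consider a Markov chain on pairs $(i,l)$ with level
$l\ge0$. Here $i\ge1$ if $l\le K$, while $i\in\mathbb Z$ if $l>K$. From $(i,l)$
with $l\ge1$, the chain moves to $(i,l+1)$ with probability $\frac12$. It moves
to $(j,l-1)$ with probability $\frac12N_{i,j}$ if $l\le K$, and with probability
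$\frac12p_{j-i}$ if $l>K$. It is killed with the remaining probability, and also
when it lands on $\{(j,K):j\le0\}$. It stops at level $0$.

Let $G_l$ be the first passage matrix from level $l$ to level $l-1$, restricted
to positive indices, and put $\Phi_l^K=G_l\cdots G_1$. When a simple random walk
first descends by one level, its number of downward steps has generating function
$\phi$. Hence $\Phi_l^\infty=B^l$, and for $K=k$ we have $G_{k+1}=T(b)$.
Conditioning on the first step gives $2G_l=N+G_{l+1}G_l$ for $l\le k$. So
$G_l=Y_{k+1-l}$, and in particular $\Phi_1^k=Y_k$.

The differences $\Delta_l=\Phi_l^k-\Phi_l^\infty$ satisfy $\Delta_0=0$ and
$2\Delta_l=\Delta_{l+1}+N\Delta_{l-1}$ for $1\le l\le k$. By induction,
$\Delta_l=(2I-\phi_{l-1}(N))^{-1}\Delta_{l+1}$. Thus
\begin{equation}\label{lift}
Y_k-B=\omega_{m-1}(N)\Delta_m,\qquad1\le m\le k.
\end{equation}
This lets us read the error from a level $m$ of order $k$.

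On the levels $1\le l\le K$, the first coordinate moves according to
$\bar N=(I+N)/2$. For $i\le n_0$ and $n\to\infty$,
\begin{equation}\label{null}
(\bar N^n\chi)_i\to0\ \text{ if $N$ is reflecting},\qquad
(\bar N^n\one)_i\to0\ \text{ if $N$ is absorbing}.
\end{equation}
Indeed, by Lemma \ref{facts}(i), the chain $\bar N$ enters $\{1,\ldots,n_0\}$
from outside almost surely, but in infinite expected time. In the reflecting case
Lemma \ref{facts}(ii) applies. In the absorbing case, irreducibility gives a fixed
positive chance of being killed within a fixed time after each visit to this set.
So the chain is killed almost surely.

\subsection{The continuous problem}
We place $(i,l)$ at the point $(x_i,l/k)$ of the plane, where
$x_i=i/(\kappa k)$. For $K=\infty$ the states fill the quadrant $x,y>0$. For
$K=k$ they fill the step
\[
\mathcal D=\{x>0,\ y>0\}\cup\{y>1\}.
\]
The boundary of $\mathcal D$ consists of the floor $\{x>0,y=0\}$, the wall
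$\{x=0,0<y<1\}$, the ledge $\{x<0,y=1\}$, and the corners $(0,0)$ and $(0,1)$.
The wall of the quadrant is $\{x=0,y>0\}$. The classical Schwarz--Christoffel map
\[
x+\ii y=\Psi(u)=\frac{u+\sinh u}\pi
\]
takes the half-strip $\operatorname{Re}u>0$, $0<\operatorname{Im}u<\pi$ onto
$\mathcal D$. Its lower, left and upper sides go to the floor, the wall and the
ledge, respectively.

Let $f$ be a bounded measurable real function on $(0,\infty)$. Extend it to an
even function if $N$ is reflecting, and to an odd function if $N$ is absorbing.
Let $U_\infty f$ be its Poisson integral in the upper half-plane. Define $U_1f$
on $\mathcal D$ as follows: $(U_1f)\circ\Psi$ is the Poisson integral in the full
strip $0<\operatorname{Im}u<\pi$, with data $f\circ\Psi$ on the lower edge and $0$
on the upper edge. Both functions have boundary values $f$ on the floor, and
$U_1f$ vanishes on the ledge. On their walls both have zero normal derivative in
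the reflecting case, and both vanish in the absorbing case.

The difference $Vf=U_1f-U_\infty f$ vanishes on the floor. By reflection, it
extends from $\{x>0,\ 0<y<1\}$ to a harmonic function on $|y|<1$, bounded by
$2\|f\|_\infty$. Define
\[
\K f(x)=\partial_yVf(x,0).
\]
The function $\K f$ has the same parity as $f$. By interior estimates, $\K f$ and
its first two derivatives are $O(\|f\|_\infty)$, and uniformly in $x$
\begin{equation}\label{taylor}
Vf(x,y)=y\,\K f(x)+O(y^2\|f\|_\infty),\qquad0\le y\le\tfrac12.
\end{equation}

\begin{lemma}\label{K}
The operator $\K$ is injective on $L^\infty(0,\infty)$. For $\|f\|_\infty\le1$
and $x=\Psi(u)>0$,
\[
|\K f(x)|\le|\K1(x)|=
\begin{cases}
\dfrac1{1+\cosh u}&\text{if $N$ is reflecting},\\[3mm]
\dfrac2{u+\sinh u}-\dfrac1{\sinh u}&\text{if $N$ is absorbing}.
\end{cases}
\]
\end{lemma}

\begin{proof}
If $\K f=0$, then $Vf$ has zero Cauchy data on the floor, so it vanishes on
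$\mathcal D$. Then $U_\infty f$ vanishes on the ledge, and by parity on the whole
line $y=1$. Being bounded and harmonic, it vanishes for $y>1$, and hence
everywhere. So $f=0$.

The map $\Psi$ sends the full strip into the upper half-plane and commutes with
reflection in the imaginary axis. So $(Vf)\circ\Psi$ is bounded and harmonic on
the full strip, and it is even or odd in $\operatorname{Re}u$. It vanishes on the
lower edge. At the point $s+\ii\pi$ it equals
$-U_\infty f((s-\sinh s)/\pi,1)$.

Let $f\ge0$ on $(0,\infty)$. In the reflecting case these boundary values are
nonpositive. In the absorbing case they are nonnegative for $s>0$, and the
function vanishes for $\operatorname{Re}u=0$. By the maximum principle, $-\K$ in
the first case and $\K$ in the second preserves nonnegativity on $(0,\infty)$.
This gives $|\K f|\le|\K1|$ whenever $|f|\le1$.

In the reflecting case, $U_\infty1=1$ and $U_11=1-\operatorname{Im}u/\pi$. In the
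absorbing case, $U_\infty1=1-\frac2\pi\arg\Psi(u)$ and
$U_11=1-\frac2\pi\arg\sinh(u/2)$. Differentiate in $y$, using
$\Psi'(u)=(1+\cosh u)/\pi$ and $\coth(u/2)=(1+\cosh u)/\sinh u$. This gives the
stated formulas.
\end{proof}

\subsection{The scaling limit}
For a real $f\in\ell^\infty$, let $\hat f(x)=f_{\lceil\kappa kx\rceil}$. The next
lemma is proved by optional stopping, the usual way to compare discrete and
continuous harmonic functions (see \cite{LL}).

\begin{lemma}\label{inv}
Fix $0<\delta<\frac12$ and let $m=\lfloor\delta k\rfloor$. As $k\to\infty$,
uniformly in $i\ge1$ and $\|f\|_\infty\le1$,
\[
(\Phi_m^kf)_i=U_1\hat f(x_i,m/k)+o(1),\qquad
(\Phi_m^\infty f)_i=U_\infty\hat f(x_i,m/k)+o(1).
\]
\end{lemma}

\begin{proof}
We treat both chains together and write $U$ for $U_1\hat f$ or $U_\infty\hat f$.
Let $Z_n$ be the position in the plane of the chain started at $(i,m)$. As a
function of the state, let $J$ be the expected value of $f$ at the exit point on
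level $0$, where killed paths contribute $0$. Then $J(Z_0)=(\Phi_m^Kf)_i$, and
$|J|,|U|\le1$.

Fix $R>1$, $0<\epsilon<\delta/4$ and $0<\eta<\epsilon/2$. Let $\tau$ be the first
time $n\ge0$ at which one of the following occurs:
\begin{itemize}
\item[(a)] $n=\lfloor Rk^2\rfloor$;
\item[(b)] $Z_n$ is within distance $\epsilon$ of $(0,0)$ or $(0,1)$;
\item[(c)] $K=k$ and $Z_n$ lands on the ledge;
\item[(d)] $N$ is absorbing and the chain is in the layer
$\{(j,l):1\le j\le n_0,\ l\le K\}$;
\item[(e)] the level is $m'=\lfloor\eta k\rfloor$.
\end{itemize}
The chain is not killed before $\tau$, and $J(Z_0)=\mathbb EJ(Z_\tau)$ by the
Markov property. For large $k$, a state of the layer at which (b) fails is at
least $\epsilon k/2$ levels away from both $0$ and $K$. All $o(1)$ terms below
are for fixed $R,\epsilon,\eta$, and are uniform in $i$ and $f$.

\emph{Step 1: $\mathbb EU(Z_\tau)=U(Z_0)+o(1)$.}
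Around each position possible before $\tau$, the function $U$ extends by
reflection to a harmonic function bounded by $1$ on a disc of fixed radius. So
its derivatives up to order three are uniformly bounded near these positions. A
step from outside the layer has size $O(1/k)$, mean zero and covariance
$k^{-2}I_2$. By Taylor's formula it changes $U$ by $O(k^{-3})$ in mean.

Steps from the layer occur only in the reflecting case. There
$\partial_xU=O(1/k)$ and the vertical step has mean zero, so the mean change is
$O(k^{-2})$. It remains to see that the expected number of such steps is
$o(k^2)$. Fix an integer $L$. Cover the visits to the layer before $\tau$ by
disjoint time intervals of length $L$, each beginning at the first visit not yet
covered. There are at most $Rk^2/L+1$ intervals. For large $k$, the first
coordinate moves according to $\bar N$ during each of them. So each contains on
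average at most $\max_{j\le n_0}\sum_{n<L}(\bar N^n\chi)_j$ visits. By
\eqref{null} this is $o(L)$ as $L\to\infty$, which proves the claim.

\emph{Step 2: (a) and (b) are unlikely.}
The level is a simple random walk started below $k$. So (a) has probability
$O(R^{-1/2})$. Let $a$ be one of the two points in (b), and put
$d=|Z_0-a|\ge\delta/2$. The function $\log|Z-a|$ is harmonic, has zero normal
derivative on the wall, and has bounded derivatives for $|Z-a|\ge\epsilon/2$.
Step 1 therefore applies to it, and $\mathbb E\log(|Z_\tau-a|/d)=o(1)$.

Every step, including those from the layer, raises $|Z-a|^2$ in mean by at most
$ck^{-2}$, with $c$ depending only on $N$. So
$\mathbb E|Z_\tau-a|^2\le d^2+cR$. Using $\log t\le t^2$, we obtain
\[
\mathbb P(|Z_\tau-a|\le\epsilon)\le
\frac{1+4cR/\delta^2+o(1)}{\log(\delta/(2\epsilon))}.
\]

\emph{Step 3: $J(Z_\tau)$ is close to $U(Z_\tau)$ if (a) and (b) fail.}
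In case (c) both vanish. In case (d), $U(Z_\tau)=O(1/k)$. To reach level $0$ the
chain must then survive $\lfloor\epsilon k/2\rfloor$ steps of $\bar N$, so
$J(Z_\tau)=o(1)$ by \eqref{null}.

In case (e), $Z_\tau=(x,m'/k)$ with $x\ge\epsilon/2$. Compare the chain with the
free walk that uses $p$ on all levels. They agree until the first coordinate is
at most $n_0$. The probability that this happens by the time level $0$ is reached
is at most
\[
\frac{cm'}{\sqrt n}+\frac{cn}{(\epsilon k)^2}\qquad\text{for every }n\ge1.
\]
The first term bounds the chance that the descent takes more than $n$ steps, and
the second comes from Kolmogorov's inequality. For
$n=\lceil\eta\epsilon k^2\rceil$ the sum is $O(\sqrt{\eta/\epsilon})$.

The displacement of the free walk at level $0$ has generating function $b^{m'}$.
By (Z), $b(e^{\ii\theta})=1-\kappa|\theta|+O(\theta^2)$. Also
$p(e^{\ii\theta})\ne1$, and hence $|b(e^{\ii\theta})|<1$, for
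$0<|\theta|\le\pi$. Let $U_0$ be the Poisson integral of $\hat f$ extended by
zero. Lemma \ref{facts}(iii) gives
\[
J(Z_\tau)=U_0(Z_\tau)+O(\sqrt{\eta/\epsilon})+o(1).
\]
Finally, $U-U_0$ is harmonic in the quadrant, is bounded by $2$, and vanishes on
the floor. By reflection and the gradient estimate, it is $O(\eta/\epsilon)$ at
$Z_\tau$.

Together the three steps give
\[
|J(Z_0)-U(Z_0)|\le c\Big(R^{-1/2}+\frac{R/\delta^2}{\log(\delta/(2\epsilon))}
+\sqrt{\eta/\epsilon}\Big)+o(1),
\]
with $c$ depending only on $N$. Let $k\to\infty$, then $\eta\to0$, then
$\epsilon\to0$, and then $R\to\infty$.
\end{proof}

\begin{theorem}\label{limit}
Assume {\rm(H)} and {\rm(Z)}, and let $X_0=0$. Then
\[
\lim_{k\to\infty}\ \sup_{\|f\|_\infty\le1}\ \sup_{i\ge1}\
\big|k((X_k-E_B)f)_i-\K\hat f(x_i)\big|=0.
\]
Consequently, \eqref{gamma} holds.
\end{theorem}

\begin{proof}
Let $m=\lfloor\delta k\rfloor$, $g=(\K\hat f(x_i))_{i\ge1}$, and
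$M=m\,\omega_{m-1}(N)=\sum_na_nN^n$. Then $a_n\ge0$ and $\sum_na_n=1$. By
\eqref{lift}, Lemma \ref{inv} and \eqref{taylor},
\[
k(Y_k-B)f=\frac kmM\Delta_mf=Mg+O(\delta)+o(1).
\]
The recurrence for $\phi_j$ gives $\phi_{j+1}'(1)\le1+\phi_j'(1)$. Therefore
\[
\sum_nna_n=\sum_{j<m-1}\frac{\phi_j'(1)}{2-\phi_j(1)}\le m^2,
\]
and so $\|Mv-v\|_\infty\le m^2\|Av\|_\infty$ for all $v\in\ell^\infty$.

In the reflecting case, $\|Ag\|_\infty=O(k^{-2})$. In the rows $i>n_0$ this
follows from Taylor's formula and $p'(1)=0$. In the other rows it follows from
$A\one=0$ and $(\K\hat f)'(0)=0$. Hence $Mg=g+O(\delta^2)$.

In the absorbing case, $\K\hat f(0)=0$. Multiply $\K\hat f$ by a fixed smooth
cutoff in the variable $x/\delta$, equal to $0$ for $x\le\delta$ and to $1$ for
$x\ge2\delta$. This changes the function by $O(\delta)$, and the new second
derivative is $O(1/\delta)$. The resulting vector $\tilde g$ satisfies
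$\|A\tilde g\|_\infty=O(1/(\delta k^2))$ for large $k$. Hence $Mg=g+O(\delta)$.

Letting $k\to\infty$ and then $\delta\to0$ proves the limit. By Lemma \ref{K},
$k\|X_k-E_B\|_\infty$ then tends to $\sup_{x>0}|\K1(x)|$, which is the value in
\eqref{gamma}.
\end{proof}

The scaling limit also shows what an initial correction of finite rank can do.

\begin{theorem}\label{rank}
Assume {\rm(H)} and {\rm(Z)}. For each integer $q\ge0$ there are $\gamma_q>0$,
depending only on $q$, and $k_0$, depending on $q$ and $N$, with the following
property. Let $k\ge k_0$, and let $X_0$ be any bounded real matrix of rank at most
$q$ for which $k$ steps of \eqref{fpi} are defined. Then
$\|X_k-E_B\|_\infty\ge\gamma_q/k$.
\end{theorem}

\begin{proof}
Fix linearly independent continuous functions $f_0,\ldots,f_q$ with compact
support in $(0,\infty)$ and modulus at most $1$. Since $\K$ is injective, there
are points $t_0,\ldots,t_q>0$ such that the matrix
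$S=(\K f_\beta(t_\alpha))_{\alpha,\beta}$ is nonsingular. For an infinite matrix
$D$, define the $(q+1)\times(q+1)$ matrix
\[
S_k(D)=\Big(k\sum_jD_{\lceil\kappa kt_\alpha\rceil,j}\,f_\beta(x_j)
\Big)_{\alpha,\beta}.
\]
Its spectral norm is at most $(q+1)k\|D\|_\infty$, and its rank is at most that
of $D$.

Let $Y_k$ start from $T(b)$, and let $Y_k'$ start from $T(b)+X_0$. By Theorem
\ref{limit}, $S_k(Y_k-B)\to S$. By \eqref{diff}, $S_k(Y_k'-Y_k)$ has rank at most
$q$, so it annihilates some unit vector. Applying $S_k(Y_k'-B)$ to this vector
shows that its spectral norm is at least $\sigma_{\min}(S)/2$ once $k\ge k_0$.
Here $k_0$ does not depend on $X_0$. Take for $\gamma_q$ the smaller of the values
of $\sigma_{\min}(S)/(2q+2)$ in the reflecting and absorbing cases.
\end{proof}

Combining Corollary \ref{drift}, Theorem \ref{rank} and Lemma \ref{sda} gives the
following criterion, in which we no longer assume $p'(1)=0$.

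\begin{corollary}
Assume {\rm(H)}. Let $A$ be singular, and let $p$ be a Laurent polynomial with
$\gcd\{j:p_j>0\}=1$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $p'(1)\ne0$;
\item[\rm(ii)] for some admissible start $T(b)+X_0$ with $X_0$ of finite rank, the
error of \eqref{fpi} is $O(t^k)$ with $t<1$;
\item[\rm(iii)] for some such start, the error of SDA is $O(t^{2^k})$ with $t<1$.
\end{itemize}
When they hold, one of $X_0=0$ and $X_0=we_1^T$ gives such a start.
\end{corollary}

\section{Examples}\label{sec:ex}
The figures below are evaluated from the formulas above and refer to exact
arithmetic.

\begin{example}
Let $N=T(p)$ with $p(z)=0.9z+0.1z^{-1}$, so that $A$ is singular.
\end{example}

Here $z_*=1/3$, $\lambda=0.6$ and $r=1/(1+\sqrt{0.4})\approx0.613$. By Theorem
\ref{main}(iii), the error from $T(b)$ is below $10^{-13}$ after $62$ fixed-point
steps or $6$ doubling steps. The reversed iteration \eqref{rev} has the bound
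$(1-\sqrt{0.4})^k$, so $30$ steps suffice. From $Y_0=0$, the same accuracy takes
about $10^{13}$ fixed-point steps or $44$ doubling steps.

\begin{example}
Let $N=T(p)+\frac\beta2e_1e_1^T$ with $p(z)=(z+z^{-1})/2$ and $0\le\beta\le1$.
\end{example}

By \eqref{gamma}, the error from $T(b)$ is asymptotic to $\gamma/k$, where
$\gamma\approx0.0823$ for every $\beta<1$ and $\gamma=1/2$ for $\beta=1$. For
small tolerances, the Toeplitz part thus divides the number of fixed-point steps
by about $12$ in the first case and by $2$ in the second.

In practice $b$ is only approximated. By \eqref{diff}, replacing an admissible
start by another at distance $\epsilon$ changes every iterate by at most
$\epsilon$. Our error bounds therefore persist up to this additive term.

\section{Conclusions}
Under (H), knowing the Toeplitz part lowers the worst-case rate from $r_0$ to
$r$, and the gain is strict exactly when $\lambda<\rho$. For singular banded
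matrices whose symbol has coprime exponents, the drift decides whether a
correction of finite rank can give linear convergence. When the drift is zero,
the error from $T(b)$ has one of two universal scaling limits.

Our results count steps and not arithmetic operations. In the singular case the
coefficients of $b$ decay slowly, so a single step may be expensive. We have not
decided whether $\sigma=0$ can be the exception in Theorem \ref{main}(i), nor the
order of convergence for singular matrices with $z_*=1$ that do not satisfy (Z).

\end{document}
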